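# Beyond Strata: Efficiency Limits of Stratified Designs for Complier Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether well-chosen strata can replace regression adjustment when an experiment with imperfect compliance targets a distribution. For one scalar effect they can: $K$ strata bring the unadjusted estimator within $O(K^{-2})$ of the semiparametric efficiency bound. Distributions behave differently, even when the designer knows the population law. For the local probability treatment effect on $J$ bins, the worst-case variance under the best $K$ strata is asymptotically exactly $1+1/(4k-2)$ times the bound whenever $J^k\ll K\ll J^{k+1}$. The same staircase $3/2,\ 7/6,\ 11/10,\dots$ holds for optimally matched pairs, with the sample size $n$ in place of $K$. For the local distributional treatment effect, the worst-case excess variance has exact order $(\log K)^{-2}$ for strata and $(\log n)^{-2}$ for pairs. We then give an unstratified design that reduces the excess to order $(\log n)/n$, which no design can improve. The same design is efficient for every histogram with $o(n)$ bins.

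## 1 Introduction

When participants can depart from their assignment, a randomized experiment still identifies the outcome distributions of the compliers (Imbens and Rubin, 1997; Abadie, 2002). Byambadalai, Hirata, Oka and Yasui (2025a), henceforth BHOY, study two contrasts between these distributions. The *local distributional treatment effect* (LDTE) compares distribution functions, and the *local probability treatment effect* (LPTE) compares histograms. BHOY show that regression adjustment attains the efficiency bound under stratified assignment. The unadjusted estimator generally falls short of it.

Their analysis takes the strata as given. We ask how much of the shortfall the best choice of strata could remove.

For a scalar effect, it suffices to stratify on one prognostic index (Bai, 2022). For a distribution, the same strata must serve every threshold or bin. We determine the cost of this requirement. The designer is allowed to know the population law, so better prediction cannot remove the losses we find.

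Our contributions are as follows.

1. We find the exact worst-case efficiency loss of optimal strata, and of optimal matched pairs, for the LPTE. It is a step function of $\log K/\log J$, or of $\log n/\log J$. The loss for pairs persists under rerandomization.
2. We find the exact order of the corresponding loss for the LDTE. A given precision can require exponentially more strata than it does at one threshold.
3. We construct a design that balances predicted outcome distributions, and bound its variance for arbitrary, possibly wrong, predictions.
4. We prove that with correct predictions this design has the optimal LDTE rate among all equal-allocation designs.

**Table 1.** Worst-case performance of the unadjusted estimator under the best design in each class, for a fixed complier share.

| Design class | One threshold: excess variance | LDTE: largest excess variance | LPTE: limiting ratio to the bound |
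|---|---|---|---|
| $K$ strata | $O(K^{-2})$ | $\asymp(\log K)^{-2}$ | $1+\frac1{4k-2}$ if $J^k\ll K\ll J^{k+1}$ |
| Blocks or pairs | $O(n^{-1})$ | $\asymp(\log n)^{-2}$ | $1+\frac1{4k-2}$ if $J^k\ll n\ll J^{k+1}$ |
| All designs | $O(n^{-1})$ | $\asymp(\log n)/n$ | $1$ if and only if $J\ll n$ |

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 describes the new design, Section 5 states the results, and Section 6 works through an example. Section 7 concludes. All proofs are in the Appendix.

## 2 Related Literature

**Distributional effects under covariate-adaptive randomization.** Byambadalai et al. (2025b) obtain efficient estimators under full compliance, and BHOY extend them to compliers. We take their efficiency bound as the benchmark and optimize over the design.

**Optimal and fine stratification.** Cochran (1968) showed that a few subclasses account for most of the effect of a scalar covariate. Bai (2022) proves that pairing on a scalar index is the optimal stratification for the average effect. He also observes that stratified designs are mixtures of paired designs, a fact we use. Cytrynbaum (2021) and Bai et al. (2023) show that fine stratification attains the efficiency bound for parameters of fixed dimension.

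The closest negative result is that of Cytrynbaum (2026): matched pairs cannot be uniformly efficient over linear outcome models once the covariate dimension is of order $\log n$. There the loss comes from not knowing the outcome model. Our lower bounds hold when the model is known, and our upper bounds match them in every covariate dimension. Our LDTE lower bound uses the same geometric fact, the absence of close neighbors in dimension of order $\log n$. The LPTE loss already occurs with two covariates.

**Balancing designs and discrepancy.** Alternatives to stratification include rerandomization (Morgan and Rubin, 2012), the Gram–Schmidt walk (Harshaw et al., 2024), and balancing a learned scalar score (Zhang et al., 2026). Our design combines two known devices: the interval-halving argument of Bohus (1990), and the random rounding directions of Bansal and Garg (2017) and Bansal (2019). Our lower bound for general designs is an i.i.d. counterpart of the permutation bounds of Newman et al. (2012) and Franks (2018). It uses Haar functions, a known source of large discrepancy (Kunisky, 2023).

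**Metric entropy.** The entropy of monotone functions (Birman and Solomjak, 1967) suggests a logarithmic rate for integrated loss. We need a single partition that works at every threshold, and we construct one directly. Similarly, sparse approximation in the $\ell_1$ ball (Schütt, 1984) suggests an LPTE loss of order $1/k$. Those estimates hold only up to constants and do not give the variance ratio or its plateaus.

## 3 Setup and Notation

Each unit has covariates $X$, an assignment $Z\in\{0,1\}$, a received treatment $D=D(Z)\in\{0,1\}$, and a real outcome $Y=Y(D)$. The covariates are Euclidean, of any dimension. Write $\varepsilon_i=2Z_i-1$.

**Assumption 3.1 (Population and design).**

(i) The vectors $(Y_i(0),Y_i(1),D_i(0),D_i(1),X_i)$, $i\le n$, are i.i.d. with law $P$.

(ii) Given $X_{1:n}$, the assignments are independent of all potential outcomes and treatments.

(iii) $n$ is even, $\sum_i\varepsilon_i=0$, and $E[\varepsilon_i\mid X_{1:n}]=0$.

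(iv) $D(1)\ge D(0)$ almost surely, and $B:=P(D(1)>D(0))>0$.

For an interval $I$, define
$$\theta(I):=P\big(Y(1)\in I\mid D(1)>D(0)\big)-P\big(Y(0)\in I\mid D(1)>D(0)\big).$$
Half-lines give the LDTE, and we write $y$ for the argument $(-\infty,y]$. A partition $\mathcal I=\{I_1,\dots,I_J\}$ of $\mathbb R$ into intervals gives the LPTE.

The unadjusted estimator is $\tilde\theta(I)=\sum_i\varepsilon_i1\{Y_i\in I\}/\sum_i\varepsilon_iD_i$. With $U_i(I):=1\{Y_i\in I\}-\theta(I)D_i$, its error is
$$\tilde\theta(I)-\theta(I)=\frac{\frac2n\sum_i\varepsilon_iU_i(I)}{\frac2n\sum_i\varepsilon_iD_i}.$$
The denominator has mean $B$. Since the ratio need not have moments, we measure precision by the scaled variance of its usual linearization,
$$V_n(I):=\frac4{nB^2}E\Big(\sum_i\varepsilon_iU_i(I)\Big)^2 .$$

We compare three classes of designs. In each, the design may depend on $P$ and on the bins.

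- **Strata (str).** Choose a function $S=S(X)$ with at most $K$ values. Use any covariate-adaptive scheme allowed by BHOY, with target share $1/2$. Let $V_S(I)$ be the asymptotic variance of their unadjusted estimator.
- **Blocks (blk).** After seeing $X_{1:n}$, split the sample into blocks of even size by any rule, possibly random. Treat a uniformly random half of each block, independently across blocks. This includes every matched-pair design.
- **All designs (all).** Use any design satisfying Assumption 3.1.

Variables without a unit index refer to one unit assigned by a fair coin. Define
$$p(I,x):=P(Y\in I\mid X=x),\qquad h(x):=E[D\mid X=x],\qquad g(I,x):=p(I,x)-\theta(I)h(x),$$
and the imbalance $\Delta(I):=\sum_i\varepsilon_ig(I,X_i)$.

**Lemma 3.2 (Excess variance).** *Under Assumption 3.1, the efficiency bound of BHOY equals $\Omega(I)=4B^{-2}E\operatorname{Var}(U(I)\mid X)$, and*
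$$V_S(I)=\Omega(I)+\frac4{B^2}E\operatorname{Var}\big(g(I,X)\mid S\big),\qquad V_n(I)=\Omega(I)+\frac4{nB^2}E\Delta(I)^2 .$$

For a histogram we add over bins, so that $\Omega(\mathcal I)=\sum_j\Omega(I_j)$, and likewise for $V_S$ and $V_n$. Let $(N,V)$ stand for $(K,V_S)$ in the first class and for $(n,V_n)$ in the other two. Fix $B\in(0,1]$ and $v\in(0,1]$. For a class $\mathsf d$, define
$$R_{\mathsf d}(N,J):=\sup_{P,\mathcal I}\ \inf_{\text{designs in }\mathsf d}\frac{V(\mathcal I)}{\Omega(\mathcal I)},\qquad \Gamma_{\mathsf d}(N):=\sup_P\ \inf_{\text{designs in }\mathsf d}\ \sup_y\{V(y)-\Omega(y)\}.$$
Both outer suprema range over laws with complier share $B$. The first also ranges over partitions into $J$ intervals with $B^2\Omega(\mathcal I)\ge v$, which keeps the denominator away from zero.

## 4 Design

Suppose that outside data supply a predicted probability law $\hat p(\cdot,x)$ and a predicted take-up rate $\hat h(x)\in[0,1]$. For example, one can average the two arm-specific regressions of BHOY, after making them proper distributions. We treat these predictions as fixed.

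Our design moves a vector $w\in[-1,1]^n$ at random from the origin to a corner of the cube. Unit $i$ is *undecided* while $|w_i|<1$, and $A$ denotes the current set of undecided units. Two ingredients are needed.

The *$M$-grid* of a finite measure on $\mathbb R$ is obtained by cutting at its quantiles of orders $1/M,\dots,(M-1)/M$. Its cells are the cut points and the open intervals they leave. There are at most $2M-1$ cells, and each open cell carries at most a fraction $1/M$ of the mass.

A *$\delta$-step* is defined for any collection of at most $\delta|A|$ homogeneous linear constraints on $\mathbb R^A$. Lemma A.3 supplies a finitely supported random unit vector $u$ that satisfies the constraints and obeys
$$E\langle u,b\rangle^2\le\frac1{1-\delta}\sum_ib_i^2\,Eu_i^2\qquad\text{for all }b. \tag{1}$$
The step replaces $w$ by $w\pm\gamma u$, with a fair sign. Here $\gamma$ is the largest number for which all possible results stay in the cube. The same law for $u$ is reused until $A$ changes.

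> **Algorithm 1: Distribution-balancing randomization**
>
> **Input:** covariates $X_{1:n}$, predictions $\hat p,\hat h$, and $\delta\in(0,1/2]$. Set $w=0$.
>
> **Step 1 (Rounds).** While $|A|\ge4/\delta$, run the following round.
> - Set $a=|A|$. Form the $\lfloor\delta a/4\rfloor$-grid of $\sum_{i\in A}\hat p(\cdot,X_i)$.
> - Until $|A|\le a/2$, take $\delta$-steps subject to $\sum_iu_i\hat h(X_i)=0$ and to $\sum_iu_i\hat p(G,X_i)=0$ for every grid cell $G$.
>
> **Step 2 (Completion).** Until $A$ is empty, take $\frac12$-steps subject to $\sum_iu_i=0$.
>
> **Output:** $Z_i=(1+w_i)/2$.

The algorithm does not need the effect $\theta$, or the thresholds and bins that will later be reported.

## 5 Asymptotic Properties

Throughout, $c$ and $C$ are positive absolute constants. We begin with the LPTE. For an integer $k\ge1$, put
$$\rho_k:=1+\frac1{4k-2}.$$

**Theorem 5.1 (Staircase law for the LPTE).** *Let $\mathsf d\in\{\mathrm{str},\mathrm{blk}\}$ and fix $k\ge1$.*

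*(a) If $J\to\infty$ and $N/J^k\to\infty$, then $\limsup R_{\mathsf d}(N,J)\le\rho_k$.*

*(b) For all $N$ and all $J\ge2$,*
$$R_{\mathsf d}(N,J)\ge1+\frac{1-\sqrt{N(4k^2/J)^{k+1}}}{4k-2}.$$
*This bound holds at a single law with $2k$ covariates, not depending on $N$ or $J$. Consequently,*
$$R_{\mathsf d}(N,J)\to\rho_k\qquad\text{whenever }J^k\ll N\ll J^{k+1}.$$

*(c) At that law, let $J\to\infty$ with $J\le n\ll J^{k+1}$. Rerandomize any blocked design by a rule that is symmetric in the two arms and accepts with probability at least $\alpha_n$ given $X_{1:n}$. If $\log(1/\alpha_n)=o(J/\log J)$, then $\liminf V_n(\mathcal I)/\Omega(\mathcal I)\ge\rho_k$.*

The plateaus have a simple explanation. With about $J^k$ strata, the designer can group units by their $k$ most likely bins. Agreement on one more bin multiplies the number of strata by $J$, and a smaller increase helps only a vanishing share of units. The worst population has $2k$ equally likely bins per unit. The limit depends on neither $B$ nor $v$.

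Distribution functions are monotone, which allows the LDTE loss to vanish uniformly. It does so slowly.

**Theorem 5.2 (Logarithmic law for the LDTE).** *For $\mathsf d\in\{\mathrm{str},\mathrm{blk}\}$ and $N\ge2$,*
$$\frac c{B^2(\log N)^2}\le\Gamma_{\mathsf d}(N)\le\frac C{B^2(\log N)^2}.$$
*Moreover, there is one law at which, for all large $N$, every design in either class has*
$$\sup_y\{V(y)-\Omega(y)\}\ge\frac{c}{B^{2}(\log N)^{2}(\log\log N)^{4}}.$$

Guaranteeing a small excess $\epsilon$ at all thresholds therefore takes $\exp\{\Theta(1/(B\sqrt\epsilon))\}$ strata. At one threshold, $O(1/(B\sqrt\epsilon))$ equal-width strata of the bounded scalar $g(y,X)$ suffice. Sorting on that scalar and pairing neighbors gives excess $O(1/(nB^2))$.

We now turn to Algorithm 1. Let $\hat g(I,x):=\hat p(I,x)-\theta(I)\hat h(x)$, and measure prediction error by
$$e(I):=\min_{0\le\lambda\le1}\operatorname{Var}\big((g-\lambda\hat g)(I,X)\big),\qquad e(\mathcal I):=\min_{0\le\lambda\le1}\sum_j\operatorname{Var}\big((g-\lambda\hat g)(I_j,X)\big).$$

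**Theorem 5.3 (Guarantee for Algorithm 1).** *The algorithm terminates almost surely and satisfies Assumption 3.1(ii)–(iii). The following hold for every law satisfying Assumption 3.1(i) and (iv), and for all predictions.*

*(a) For every interval $I$,*
$$\sqrt{V_n(I)-\Omega(I)}\le\frac2B\sqrt{\frac{e(I)}{1-\delta}}+\frac CB\sqrt{\frac{\log n}{\delta n}}.$$

*(b) For every partition $\mathcal I$ into $J$ intervals,*
$$\sqrt{V_n(\mathcal I)-\Omega(\mathcal I)}\le\frac2B\sqrt{\frac{e(\mathcal I)}{1-\delta}}+\frac CB\sqrt{\frac{J\log(2+n/J)}{\delta n}}.$$

*(c) Almost surely, $\sup_I|\sum_i\varepsilon_i\hat p(I,X_i)|+|\sum_i\varepsilon_i\hat h(X_i)|\le C\delta^{-1}\log n$.*

Under complete randomization, regression adjustment with the same predictions has excess variance $4B^{-2}\operatorname{Var}(g-\hat g)$. No adjustment has excess $4B^{-2}\operatorname{Var}(g)$. Part (a) shows that, if $\delta\to0$ slowly, the design is asymptotically at least as precise as the better of the two.

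With correct predictions the first terms vanish, and the design is optimal in the following sense.

**Theorem 5.4 (Optimal rate over all designs).**

*(a) For every even $n\ge2$,*
$$\frac{c\log n}{B^2n}\le\Gamma_{\mathrm{all}}(n)\le\frac{C\log n}{B^2n}.$$

*(b) As $J\to\infty$, $R_{\mathrm{all}}(n,J)\to1$ if and only if $J/n\to0$.*

*Algorithm 1 with $\hat p=p$, $\hat h=h$ and $\delta=1/2$ attains both upper bounds.*

## 6 Example

Take full compliance, let $X=(X^{(1)},X^{(2)})$ be uniform on the unit square, and set $Y(0)=X^{(1)}$ and $Y(1)=X^{(2)}$. Use $J$ equal bins. Then $\theta=0$, and Lemma 3.2 gives $\Omega(\mathcal I)=2(1-1/J)$ and the following exact ratios.

| Strata | $K$ | $V_S(\mathcal I)/\Omega(\mathcal I)$ |
|---|---|---|
| None | $1$ | $2$ |
| Bin of $X^{(1)}$ | $J$ | $3/2$ |
| Bins of $X^{(1)}$ and $X^{(2)}$ | $J^2$ | $1$ |

Little can be gained between the last two rows. Two independent units have the same vector $(p(I_j,X))_j$ with probability at most $2/J^2$. Otherwise their vectors are at squared distance at least $1/2$. By Lemma A.1, every choice of $K$ strata has ratio at least $\frac32-\sqrt{K/2}/J$, and every blocked design has ratio at least $\frac32-n/J^2$.

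With 4,000 units and 200 bins, even the best pairing has variance at least 40% above the bound. This happens although both potential outcomes are known linear functions of two covariates.

## 7 Conclusion

Stratification can stand in for regression adjustment for a scalar effect, but only in part for a distribution. Its worst-case cost is an exact staircase for the LPTE and an inverse squared logarithm for the LDTE. Balancing predicted distributions across the whole sample removes the first cost and reduces the second to the smallest possible order.

These are worst-case results. In particular, the LPTE loss requires covariates that are informative at the scale of a bin. We treat equal allocation and the variance of the linearized estimator. At a transition $N\asymp J^k$ with $k\ge2$, Theorem 5.1 only places the ratio between $\rho_k$ and $\rho_{k-1}$. Algorithm 1 needs all covariates before assignment, and we have not studied its numerical performance or standard errors under it.

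# Appendix

Appendix A collects three auxiliary lemmas, and Appendix B proves the results in the order stated. Vector norms are Euclidean unless marked otherwise.

## A Auxiliary Lemmas

A uniformly random half of a block can be drawn by pairing the block uniformly at random and tossing a fair coin in each pair. Every blocked design is therefore a mixture of paired designs. For any vector-valued $f$,
$$E\Big[\Big\|\sum_i\varepsilon_if(X_i)\Big\|^2\,\Big|\,X_{1:n},\text{pairing}\Big]=\sum_{\text{pairs }\{i,i'\}}\|f(X_i)-f(X_{i'})\|^2\ge\frac12\sum_i\min_{i'\ne i}\|f(X_i)-f(X_{i'})\|^2. \tag{2}$$

**Lemma A.1.** *Let $f$ be bounded, let $X''$ be an independent copy of $X$, and put $\kappa=P(\|f(X)-f(X'')\|^2<t)$. Let $S$ take at most $K$ values, and put $\sigma_S^2=E\|f(X)-E[f(X)\mid S]\|^2$.*

*(a) $\sigma_S^2\ge\frac t2(1-\sqrt{K\kappa})$.*

*(b) Every blocked design has $n^{-1}E\|\sum_i\varepsilon_if(X_i)\|^2\ge\frac t2(1-n\kappa)$. The bound also holds with $\sqrt{n\kappa}$ in place of $n\kappa$.*

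*(c) There is a paired design, depending only on the labels $S(X_i)$, with*
$$n^{-1}E\Big\|\sum_i\varepsilon_if(X_i)\Big\|^2\le\sigma_S^2+\frac K{2n}\sup_{x,x'}\|f(x)-f(x')\|^2 .$$

*Proof.* (a) Let $X,X'$ be conditionally i.i.d. given $S$, so that $\sigma_S^2=\frac12E\|f(X)-f(X')\|^2$. The law of $(X,X')$ has density
$$\ell(x,x')=\sum_{s:P(S=s)>0}\frac{1\{S(x)=S(x')=s\}}{P(S=s)}$$
with respect to the law of $(X,X'')$, and $E\ell(X,X'')^2\le K$. By Cauchy–Schwarz, $P(\|f(X)-f(X')\|^2<t)\le\sqrt{K\kappa}$.

(b) Each minimum in (2) is below $t$ with probability at most $n\kappa$. The second form is weaker when $n\kappa\le1$ and trivial otherwise.

(c) Pair units within each stratum in index order, and then pair the at most $K$ units left over. Given the labels, a pair within stratum $s$ contributes to (2), in expectation, twice the total variance of $f$ in that stratum. There are at most $K/2$ other pairs. ∎

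**Lemma A.2.** *If $p_1\ge p_2\ge\dots\ge0$ is a finite sequence with sum at most one, then*
$$(4k-2)\sum_{j>k}p_j^2\le\sum_jp_j(1-p_j).$$

*Proof.* Extend the sequence by zeros and let $d_r=p_r^2-p_{r+1}^2\ge0$. Then
$$\sum_jp_j(1-p_j)\ge2\sum_{i<j}p_ip_j\ge2\sum_j(j-1)p_j^2=\sum_rd_r\,r(r-1),$$
whereas $\sum_{j>k}p_j^2=\sum_{r>k}d_r(r-k)$. For every integer $r$,
$$r(r-1)-(4k-2)(r-k)=(r-2k)(r-2k+1)\ge0.\qquad∎$$

The next lemma is a form of Theorem 2.5 in Bansal (2019). We include the short duality proof.

**Lemma A.3.** *If a subspace $\mathcal V\subset\mathbb R^A$ has codimension at most $\delta|A|$, where $0<\delta<1$, then some finitely supported random unit vector $u\in\mathcal V$ satisfies (1).*

*Proof.* Put $\eta=1/(1-\delta)$. We must show that the compact convex hull of
$$\{\eta\operatorname{diag}(uu^\top)-uu^\top:u\in\mathcal V,\ \|u\|=1\}$$
contains a positive semidefinite matrix. Suppose it does not. Separation gives $H\succeq0$ with $u^\top Hu>\eta\sum_iH_{ii}u_i^2$ for all unit $u\in\mathcal V$. By compactness we may add a small multiple of the identity and assume $H_{ii}>0$.

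The matrix $(H_{ij}/\sqrt{H_{ii}H_{jj}})$ is positive semidefinite with trace $|A|$. Yet it has at least $\dim\mathcal V\ge|A|/\eta$ eigenvalues strictly above $\eta$, a contradiction. ∎

## B Proofs

In every lower-bound construction we take $Y(0)=Y(1)=Y$ and $D(0)=0$, and let $D(1)$ be Bernoulli$(B)$, independent of everything else. Then $\theta=0$ and $g=p$.

### B.1 Proof of Lemma 3.2

Suppress $I$. Let $m_z(x)$ and $\sigma_z^2(x)$ be the conditional mean and variance of $1\{Y(D(z))\in I\}-\theta D(z)$ given $X=x$. Put $\tau=m_1-m_0$. Monotonicity gives $E\tau(X)=B\theta-\theta B=0$. Also
$$g=\tfrac12(m_0+m_1),\qquad \operatorname{Var}(U\mid X)=\tfrac12(\sigma_0^2+\sigma_1^2)+\tfrac14\tau^2 .$$

At equal allocation, the variance in Theorems 5.2 and 5.3 of BHOY simplifies to $B^{-2}E[2\sigma_0^2+2\sigma_1^2+\tau^2]$. This is the stated $\Omega$. Their unadjusted estimator is the case in which $S$ is the only covariate, so $V_S=4B^{-2}E\operatorname{Var}(U\mid S)$. The law of total variance gives the first identity.

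For the second, write
$$\sum_i\varepsilon_iU_i=\sum_i\varepsilon_i\{U_i-m_{Z_i}(X_i)\}+\frac12\sum_i\tau(X_i)+\Delta .$$
Given the covariates and assignments, the summands of the first term are independent and centered. That term is thus orthogonal to the other two, and its second moment is $\frac n2E[\sigma_0^2+\sigma_1^2]$. The second term has second moment $\frac n4E\tau^2$. It is orthogonal to $\Delta$ because $E[\varepsilon_i\mid X_{1:n}]=0$. ∎

### B.2 Proof of Theorem 5.1

Write $\theta$, $p(x)$, $g(x)$ and $\Delta$ for the vectors indexed by bins. Note that $\|\theta\|_1\le2$ and $\|\theta\|\le\sqrt2$.

**Step 1: Construction of the strata.** Fix an integer $m\ge1$. Let $\mathcal H=\{j:|\theta_j|>m^{-2}\}$ and let $\mathcal L$ be its complement. Then $|\mathcal H|\le2m^2$ and $\|\theta_{\mathcal L}\|\le\sqrt2/m$. Let $S(x)$ record:

- each $g_j(x)\in[-1,2]$ with $j\in\mathcal H$, rounded down to a multiple of $m^{-2}$;
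- the indices of the $k$ largest entries of $p_{\mathcal L}(x)$, and those entries rounded down to multiples of $1/m$.

Ties are broken by index, and all entries are recorded if $|\mathcal L|<k$. There are at most $K_mJ^k$ strata, where $K_m=(3m^2+1)^{2m^2}(m+1)^k$.

Let $\bar g(x)$ hold the recorded values and be zero elsewhere. Let $T(x)\le1$ be the sum of squares of the unrecorded entries of $p_{\mathcal L}(x)$. The difference $g-\bar g$ is the sum of those entries, two rounding errors, and $-\theta_{\mathcal L}h$. Hence
$$\|g-\bar g\|\le\sqrt T+(2\sqrt2+\sqrt k)/m.$$
Since $\bar g$ is a function of $S$,
$$E\|g(X)-E[g(X)\mid S]\|^2\le ET(X)+C_k/m, \tag{3}$$
where $C_k$ denotes a constant depending only on $k$.

**Step 2: Part (a).** Let $b^2=E\sum_{j\in\mathcal L}p_j(X)(1-p_j(X))\le1$. We have
$$1\{Y\in I_j\}-p_j(X)=\{U(I_j)-g_j(X)\}+\theta_j\{D-h(X)\}.$$
Minkowski's inequality gives $b\le(B^2\Omega(\mathcal I)/4)^{1/2}+\sqrt2/m$. As $b\le1$, it follows that $b^2\le B^2\Omega(\mathcal I)/4+2\sqrt2/m$. Lemma A.2 gives $ET(X)\le b^2/(4k-2)$. Together with (3) and Lemma 3.2,
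$$B^2V_S(\mathcal I)\le\rho_kB^2\Omega(\mathcal I)+C_k/m .$$

Since $\|g(x)-g(x')\|^2\le8$, Lemma A.1(c) provides a paired design that satisfies the same bound with the extra term $16K_mJ^k/n$. Divide by $B^2\Omega(\mathcal I)\ge v$. Letting $N/J^k\to\infty$ and then $m\to\infty$ proves (a).

**Step 3: Part (b).** Let $r=2k$ and let $X$ be uniform on $[0,1)^r$. Let $Y$ be a uniformly chosen coordinate of $X$. Use $J$ equal bins, with the outer two extended to cover $\mathbb R$. Then $p(x)=\nu(x)/r$, where $\nu_j(x)$ counts the coordinates of $x$ in bin $j$. Therefore
$$B^2\Omega(\mathcal I)=4\big(1-E\|p(X)\|^2\big)=4(1-1/r)(1-1/J)\in\big[1,\ (4k-2)/k\big]. \tag{4}$$

For two count vectors, integrality gives
$$\|\nu-\nu'\|^2\ge\|\nu-\nu'\|_1=2\Big(r-\sum_j\min(\nu_j,\nu_j')\Big).$$
Put $t=2k/r^2=1/(2k)$. If $\|p(X)-p(X'')\|^2<t$, then $k+1$ coordinates of $X$ can be matched to $k+1$ distinct coordinates of $X''$ lying in the same bins. There are at most $r^{2(k+1)}$ candidate matchings, each succeeding with probability $J^{-(k+1)}$. Thus $\kappa\le(4k^2/J)^{k+1}$.

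Lemmas 3.2 and A.1 now give, in both classes,
$$B^2\{V(\mathcal I)-\Omega(\mathcal I)\}\ge\frac{1-\sqrt{N\kappa}}{k}.$$
If the right side is positive, (4) yields (b). Otherwise (b) holds because $R_{\mathsf d}\ge1$.

**Step 4: Part (c).** Fix $\zeta\in(0,1)$. Let $\mathcal E$ be the event that the covariates satisfy
$$\frac12\sum_i\min_{i'\ne i}\|p(X_i)-p(X_{i'})\|^2\ge n\Big(\frac t2-\zeta\Big),\qquad \max_j\sum_ip_j(X_i)\le\frac{4n\log J}J .$$
The expected share of minima below $t$ is at most $n\kappa\to0$. Each sum $\sum_ip_j(X_i)$ has independent terms in $[0,1]$ and mean $n/J\ge1$. By Chernoff's bound, it exceeds $2n/J+2\log J$ with probability at most $J^{-2}$. Hence $P(\mathcal E)\to1$.

Consider the design before rerandomization. Given the covariates and the pairing, $\Delta=W\xi$, where $\xi$ has independent fair signs and the columns of $W$ are the within-pair differences of $p$. We have $\|W\|_F^2\le n$. For a unit vector $z$, Jensen's inequality gives
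$$\|W^\top z\|^2\le2\sum_i\langle z,p(X_i)\rangle^2\le2\sum_jz_j^2\sum_ip_j(X_i).$$
So $\|W\|_{\rm op}^2\le8n(\log J)/J$ on $\mathcal E$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that for every matrix $H$ and every $s>0$,
$$P(|\xi^\top H\xi-\operatorname{tr}H|>s)\le2\exp\big\{-c\min(s^2/\|H\|_F^2,\ s/\|H\|_{\rm op})\big\}.$$
Apply it with $H=W^\top W$ and $s=\zeta n$, using $\|H\|_F^2\le n\|W\|_{\rm op}^2$ and (2). On $\mathcal E$, after averaging over pairings,
$$P\big(\|\Delta\|^2<n(t/2-2\zeta)\mid X_{1:n}\big)\le2\exp(-c\zeta^2J/\log J).$$
Rerandomization multiplies this probability by at most $1/\alpha_n$, so it still tends to zero. Since $\zeta$ is arbitrary, $\liminf n^{-1}E\|\Delta\|^2\ge t/2=1/(4k)$. Lemma 3.2 and (4) complete the proof. ∎

### B.3 Proof of Theorem 5.2

Write $F(y,x)=p((-\infty,y],x)$ and $q_x(u)=\inf\{y:F(y,x)\ge u\}$.

**Step 1: Construction of the strata.** Let $m=2^L$ with $L\ge1$. For $l=1,\dots,L$, put $M_l=2^l8^{L-l}$, and let $\mathcal G_l$ be the $M_l$-grid of the law of $Y$. For every $l$ and every $j=1,\dots,2^l-1$, let $S(x)$ record the cell of $\mathcal G_l$ containing $q_x(j2^{-l})$. Let it also record $\lfloor mh(x)\rfloor$. Thus a few conditional quantiles are located precisely, and many are located roughly.

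At level $l$ the recorded cells form a nondecreasing sequence. The number of possibilities is at most
$$\binom{2M_l+2^l}{2^l}\le\big\{e(2\cdot8^{L-l}+1)\big\}^{2^l}\le2^{\,2^l\{4+3(L-l)\}} .$$
The exponents sum to at most $14m$. Including the record of $h$, there are at most $2^{15m}$ strata.

**Step 2: Error at an arbitrary threshold.** Fix $y$, and let $G_l$ be the cell of $\mathcal G_l$ containing it. Set $\omega_l(x)=p(G_l,x)$ if $G_l$ is open, and $\omega_l(x)=0$ if it is a point. Then $E\omega_l(X)\le1/M_l$. We claim that $S(x)=S(x')$ implies
$$F(y,x)-F(y,x')\le2^{-l}+\omega_l(x')\qquad\text{for every }l. \tag{5}$$

To see this, let $u$ be the largest of $0,2^{-l},\dots,1-2^{-l}$ not exceeding $F(y,x)$. Then $F(y,x)\le u+2^{-l}$. If $u>0$, then $q_x(u)\le y$, so $q_{x'}(u)$ lies in $G_l$ or to its left. Hence $u\le F(y,x')+\omega_l(x')$, which also holds when $u=0$. This proves (5).

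Let $X,X'$ be conditionally i.i.d. given $S$, and put $W=\{F(y,X)-F(y,X')\}_+\le1$. By (5) and Markov's inequality, $P(W>2^{1-l})\le2^l/M_l=8^{l-L}$. Therefore
$$E\operatorname{Var}(F(y,X)\mid S)=EW^2\le4^{1-L}+\sum_{l=2}^L4^{2-l}8^{l-L}\le\frac{36}{m^2}.$$
The stratum determines $h$ to within $1/m$, and $|\theta(y)|\le1$. By Minkowski's inequality, $E\operatorname{Var}(g(y,X)\mid S)\le49/m^2$ for every $y$.

For $K\ge2^{30}$, take the largest $m=2^L$ with $2^{15m}\le K$, so that $m>(\log_2K)/30$. For smaller $K$, use $\operatorname{Var}g(y,X)\le1$. This proves the upper bound for strata. For blocks, apply Lemma A.1(c) with $K=\lceil\sqrt n\rceil$. The resulting pairing does not depend on $y$.

**Step 3: Lower bound.** Let $m\ge8\log(4N)$ be an integer. Let $X$ be uniform on $\{0,1\}^m$, let $\iota$ be an independent uniform index in $\{1,\dots,m\}$, and set $Y=2\iota-X^{(\iota)}$. Then
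$$F(2j-1,x)=\frac{j-1+x^{(j)}}m .$$

Take $f(x)=(F(2j-1,x))_{j\le m}$ and $t=1/(4m)$. The variable $m^2\|f(X)-f(X'')\|^2$ is Binomial$(m,1/2)$. Hoeffding's inequality gives $\kappa\le e^{-m/8}\le1/(4N)$. Lemmas 3.2 and A.1 give, in both classes,
$$\max_{j\le m}\{V(2j-1)-\Omega(2j-1)\}\ge\frac1m\cdot\frac4{B^2}\cdot\frac t4=\frac1{4B^2m^2}. \tag{6}$$
Choose $m=\lceil8\log(4N)\rceil$.

**Step 4: A single law.** Let $X$ encode independent uniform vectors in $\{0,1\}^{2^b}$, $b\ge1$, as the binary digits of one real number. Independently choose $b$ with probability $1/\{b(b+1)\}$. Generate the outcome of Step 3 from the $b$th vector, and add $2^{b+1}$.

The outcome ranges for different $b$ are disjoint. On the $b$th range, $F$ equals a constant plus the function of Step 3 divided by $b(b+1)$. So (6) holds with $m=2^b$ and an extra factor $\{b(b+1)\}^{-2}$, whenever $2^b\ge8\log(4N)$. Take the least such $b$. ∎

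### B.4 Proof of Theorem 5.3

Condition on the covariates until Step 4.

**Step 1: The algorithm is well defined.** A round that starts with $a$ undecided units uses $M=\lfloor\delta a/4\rfloor\ge1$. It imposes at most $2M\le\delta a/2<\delta|A|$ constraints, so Lemma A.3 applies.

The grid cells partition $\mathbb R$, so every step preserves $\sum_iw_i=0$. As $n$ is even, this rules out $|A|=1$: the remaining coordinate would be an odd integer. Lemma A.3 therefore also applies during completion.

While $A$ is unchanged, each step decides some unit with probability at least half the smallest atom of the law of $u$. The algorithm thus terminates almost surely. Since $w$ is a bounded martingale started at zero, $E[\varepsilon_i\mid X_{1:n}]=0$.

**Step 2: A variance inequality.** Consider a stretch of $\delta$-steps between two stopping times, running from $w$ to $w'$. Let $A$ be the undecided set at its start, and let $b$ be a vector known at that time. Conditionally on the past, orthogonality of martingale increments and (1) give
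$$E\langle w'-w,b\rangle^2\le\frac1{1-\delta}\sum_{i\in A}b_i^2\,E[w_i'^2-w_i^2]\le\frac1{1-\delta}\sum_{i\in A}b_i^2 . \tag{7}$$
Completion starts with fewer than $4/\delta$ undecided units. Its contribution to the second moment of $\|\sum_i\varepsilon_if(X_i)\|$ is therefore at most $(8/\delta)\sup\|f\|^2$, for any vector-valued $f$.

**Step 3: Balance of the predictions.** Fix a round and an interval $I$. Let $I^\circ$ be what remains of $I$ after removing the grid cells it contains. Those cells are balanced exactly, so the change in $\sum_iw_i\hat p(I,X_i)$ during the round equals the change in $\sum_iw_i\hat p(I^\circ,X_i)$.

The set $I^\circ$ lies in at most two open cells, and $M\ge\delta a/8$. Hence, with $A$ taken at the start of the round,
$$\sum_{i\in A}\hat p(I^\circ,X_i)^2\le\sum_{i\in A}\hat p(I^\circ,X_i)\le\frac{2a}M\le\frac{16}\delta . \tag{8}$$
There are at most $\log_2n$ rounds, and their increments are orthogonal. By (7), (8) and the completion bound,
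$$E\Big(\sum_i\varepsilon_i\hat p(I,X_i)\Big)^2\le\frac{C\log n}\delta. \tag{9}$$

For a partition, the sum over bins of the left side of (8) is at most $\min(16J/\delta,a)$. Round $s=0,1,\dots$ has $a\le n2^{-s}$. Thus
$$\sum_jE\Big(\sum_i\varepsilon_i\hat p(I_j,X_i)\Big)^2\le2\sum_{s\ge0}\min\Big(\frac{16J}\delta,\frac n{2^s}\Big)+\frac8\delta\le\frac{CJ\log(2+n/J)}\delta. \tag{10}$$

The sum $\sum_iw_i\hat h(X_i)$ changes only during completion, so its final second moment is at most $8/\delta$. Since $|\theta(I)|\le1$ and $\sum_j\theta(I_j)^2\le2$, both (9) and (10) hold with $\hat g$ in place of $\hat p$.

Each coordinate changes by at most $2$ over a round or over completion. Combining this with (8) proves (c).

**Step 4: Prediction error.** Write $g=\lambda\hat g+\mu+r$, where $\lambda$ attains the minimum defining $e(I)$, $\mu$ is constant, and $Er(X)=0$. The constant contributes nothing to $\Delta$, and $r$ is bounded by an absolute constant.

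Apply (7) once to all the rounds together and once to completion. Averaging over the covariates gives
$$E\Big(\sum_i\varepsilon_ir(X_i)\Big)^2\le\frac{n\,e(I)}{1-\delta}+\frac C\delta .$$
Minkowski's inequality, (9) and Lemma 3.2 give (a). For a partition, the vector $r$ is bounded in Euclidean norm by an absolute constant. The same argument, summed over bins and using (10), gives (b). ∎

### B.5 Proof of Theorem 5.4

The upper bounds follow from Theorem 5.3, because correct predictions have $e(I)=e(\mathcal I)=0$.

**Step 1: Lower bound in (a).** Let $L=\lfloor\log_2n\rfloor$. Consider the $2^L-1$ dyadic intervals $Q=[l,r)\subset[0,1)$ of lengths $1,\frac12,\dots,2^{1-L}$. For each of them, let $X=(l,r)$ with probability $1/n$. With the remaining probability, let $X=(0,0)$. Given $X=(l,r)$, let $Y$ take the values
$$l,\qquad 2+\frac{l+r}2,\qquad 4+r$$
with probabilities $\frac14,\frac12,\frac14$. For $t\in[0,1)$,
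$$F(t,X)-F(2+t,X)+F(4+t,X)=\frac12+\frac14\Big(1\{l\le t\}-2\cdot1\{\tfrac{l+r}2\le t\}+1\{r\le t\}\Big).$$
The bracket vanishes when $X=(0,0)$. Otherwise it is the Haar function $\psi_Q(t)$, which is $1$ on the left half of $Q$, $-1$ on the right half, and zero elsewhere.

Let $s_Q$ be the sum of $\varepsilon_i$ over the units of type $Q$. As $\sum_i\varepsilon_i=0$,
$$\Delta(t)-\Delta(2+t)+\Delta(4+t)=\frac14\sum_Qs_Q\psi_Q(t).$$
A given type occurs exactly once with probability $(1-1/n)^{n-1}\ge1/e$. In that case $s_Q^2=1$, whatever the design. The Haar functions are orthogonal on $[0,1)$, and the lengths $|Q|$ sum to $L$. Squaring, integrating over $t$, and taking expectations gives
$$9\sup_yE\Delta(y)^2\ge\frac1{16}\sum_Q|Q|\,Es_Q^2\ge\frac L{16e}.$$
By Lemma 3.2, $\Gamma_{\rm all}(n)\ge L/(36eB^2n)$.

**Step 2: Necessity in (b).** Use the law of Appendix B.2, Step 3, with $k=1$. A bin that contains exactly one of the $2n$ sampled coordinates has $|\Delta(I_j)|=1/2$ under every design. The expected number of such bins is $2n(1-1/J)^{2n-1}$. Lemma 3.2 and (4) give
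$$R_{\rm all}(n,J)\ge1+(1-1/J)^{2n-2}.$$
The right side tends to one only if $J/n\to0$. ∎
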